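\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\gmin}{\gamma_{\min}}
\newcommand{\gmax}{\gamma_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\TV}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\Hel}{\mathrm{h}}
\newcommand{\KL}{\mathrm{KL}}

\title{Context-size thresholds for estimating the divergence time of two
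sequences under dependent-site evolutionary models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A length $n$ sequence $\x$ evolves into $\y$ over an unknown time $T$, under a known substitution model whose rates lie between two distinct positive constants. Each site is influenced by at most $k$ other sites and influences at most $k$. We find how large $k$ can be, in the worst case over such models, before $\x$ and $\y$ cease to determine $T$. For $T$ below a constant and $nT\to\infty$, the threshold is $kT\asymp\log(nT)$. Below it, under every such model, reversible or not, the posterior from a regular prior contracts at relative rate $e^{O(kT)}/\sqrt{nT}$. Above it, there are models with site-specific rates under which no estimator of $T$ is consistent. If the contexts are windows of width $k$ along the sequence, the threshold is far larger: $T$ is consistently estimable under every model if and only if $k^2T/n\to0$. The upper bounds come from a generalized H\"older inequality for the evolved sequence. The lower bounds come from blocks of sites that lock their divergence to one another and then forget their past. We also show that observed, independent, uniformly distributed site rates keep $T$ estimable past saturation, up to order $\log(n)/(1+k)$.
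\end{abstract}

\section{Introduction}

Dating the divergence of two sequences rests on a law of large numbers. If $n$ sites evolve independently for a moderate time $T$, they accumulate on the order of $nT$ substitutions, and $T$ can be recovered from the $p$-distance $\hat p=\mathrm{d_H}(\x,\y)/n$ with relative error of order $(nT)^{-1/2}$. Real sites do not evolve independently. Substitution rates depend on neighboring bases \cite{JP}, and in proteins they depend on residues that are close in the folded structure but distant in the sequence \cite{Robinson}. Such interactions can overdisperse the molecular clock \cite{Raval}. As models use larger contexts, a basic question is how much dependence the clock can tolerate.

Mihaescu and Steel \cite{MiS} gave a posterior upper bound of order $\log n$ on $T$ for the two-state symmetric model. Falconnet \cite{Falconnet} constructed asymptotically normal estimators for the Jukes--Cantor model with CpG influence, and for a wider solvable class under a monotonicity hypothesis. The work closest to ours is that of Mathews and Schmidler \cite{MS}. For general dependent-site models they showed that the posterior of $T$ lies essentially below $C\hat p\log n$ when $\hat p\log n$ is small, and they suggested that the logarithm can be removed. Their bound guides the choice of $T$ in algorithms for the likelihood \cite{MS2,MS3}, and its constants do not involve the context size $k$. It leaves open whether the posterior contracts to the true time, and whether $k$ then matters.

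We answer both questions. Suppose that each site reads at most $k$ others and is read by at most $k$, and that $T$ is below a constant. In the worst case, the effective number of substitutions is $nT\,e^{-\Theta(kT)}$. The clock therefore works under every model when $kT\le c\log(nT)$, and it can fail when $kT\ge C\log(nT)$. For fixed $T$, contexts of logarithmic size are enough to make every estimator inconsistent, although all the rates and the ancestor are known. This differs from the familiar limit on molecular dating caused by unknown rates \cite{YR}. For contiguous contexts the loss is only quadratic in $kT$, and the threshold is $k\asymp\sqrt{n/T}$. Thus a dependence pattern that ignores the order of the sites can be far more damaging than a sequence window of the same size. We also remove the logarithm from the bound of \cite{MS}. That step is elementary, and our lower bound shows that above the thresholds one cannot in general do better than the resulting constant-factor interval.

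The upper bounds adapt the relative entropy hierarchy of Lacker \cite{Lacker}, in the percolation form of Lacker, Yeung and Zhou \cite{LYZ}. Those papers compare a system of diffusions with a product law. We compare an arbitrary law on histories with the process itself, which gives a H\"older inequality of the type in \cite{Finner} through the duality of Carlen and Cordero-Erausquin \cite{CC}. The lower bounds use an approximate intertwining, in the spirit of Burke's theorem \cite{Burke} and of Diaconis and Fill \cite{DF}, together with path coupling \cite{BD}.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} reduces the two main theorems to two supporting results, which are proved in Section~\ref{sec:details}.

\section{Notation}\label{sec:notation}

Let $\mathscr A$ be an alphabet with $q+1\ge2$ letters, and fix $0<\gmin<\gmax$. A \emph{model} is a continuous-time Markov chain $X(t)$ on $\mathscr A^n$ in which site $i$ of the current sequence $\z$ changes to each letter $b\ne z_i$ at a rate $\gamma_i(b;\z)\in[\gmin,\gmax]$. This rate depends on $\z$ only through $z_i$ and the letters in the \emph{context} $\cC_i\subset\{1,\dots,n\}\setminus\{i\}$. We do not assume reversibility, stationarity or translation invariance.

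Put $\bar\eps=\frac12\log(\gmax/\gmin)$. For $0<\eps\le\bar\eps$ we consider models whose dependence has strength at most $\eps$:
\begin{equation}\label{eq:strength}
\gamma_i(b;\z)\le e^{2\eps}\gamma_i(b;\z')\qquad\text{whenever }z_i=z_i'.
\end{equation}
For $\eps=\bar\eps$ this is no restriction. We use two classes of models satisfying \eqref{eq:strength}.
\begin{itemize}
\item $\cG=\cG(n,k,\eps)$ (general contexts): each context has at most $k$ sites, and each site belongs to at most $k$ contexts.
\item $\cW=\cW(n,k,\eps)\subset\cG$ (windows): $\cC_i\subset\{j:|i-j|\le k/2\}$ for every $i$.
\end{itemize}
The second condition in $\cG$ prevents one site from directly setting the speed of the whole sequence. It follows from the first when contexts are symmetric, as in a contact map.

The ancestor $X(0)=\x$ is arbitrary and observed, and the descendant is $\y=X(T)$. Write $P_t$ for the law of $X(t)$ and $\E_t$ for the corresponding expectation. Let $r=\mathrm{d_H}(\x,\y)$, $\hat p=r/n$ and $\bar p(t)=\E_t\hat p$. The \emph{corrected $p$-distance} is
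\[
\hat T=\inf\{t:\bar p(t)\ge\hat p\}.
\]
It involves only forward expectations and no likelihoods. Set
\[
p_*=\frac{q\gmin}{q\gmin+\gmax},\qquad t_0=\frac{p_*}{16q\gmax},\qquad
\kappa=\eps^2kT,\qquad \lambda_\eps=\log(e+1/\eps).
\]
For DNA with nearly equal rates, $p_*$ is close to the Jukes--Cantor saturation level $3/4$. Since $\bar p(t)\le q\gmax t$, every model has $\bar p(t)\le p_*/8$ for $t\le2t_0$.

Unless stated otherwise, the prior $\eta_0$ is \emph{regular}: it has a bounded, continuous, positive density on $[0,\infty)$, as an exponential prior does. The posterior is $\eta(dt\mid\x,\y)\propto P_t(\y)\,\eta_0(dt)$. We write $\TV$ for total variation distance and $\Hel(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ for Hellinger distance. Recall that $\TV\le\Hel\le\sqrt{2\TV}$ and that $\Hel^2$ is subadditive over products.

Constants $c,C,c_0,C_0,\dots$ are positive. They depend only on $q$, $\gmin$, $\gmax$ and, where these appear, on the prior and the level $p_0$ below. They never depend on $n,k,\eps,T,\x$ or the model. Unnumbered constants may change from one occurrence to the next.

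\section{Main Results}\label{sec:main}

The cost of dependence is measured by
\begin{equation}\label{eq:K}
K(t)=2\exp(C_0\eps^2kt)\quad\text{for }\cG,\qquad
K(t)=2(1+C_0\eps^2kt)^2\quad\text{for }\cW,
\end{equation}
where $C_0$ is the constant of Theorem~\ref{thm:holder} below. Our first result says that the sequence dates its divergence about as well as $n/K$ independent sites would, or better.

\begin{theorem}\label{thm:upper}
Fix $p_0<p_*$. Take any model in $\cG$ or $\cW$, any ancestor $\x$, and any $T>0$ with $\bar p(T)\le p_0$. Let $K=K(2T)$. For every $\Delta\in(0,1]$,
\begin{align}
P_T\big(|\hat T-T|>\Delta T\big)&\le2\exp(-c\,nT\Delta^2/K),\label{eq:est}\\
\E_T\,\eta\big(|t-T|>\Delta T\mid\x,\y\big)&\le C\sqrt K\exp(-c\,nT\Delta^2/K).\label{eq:post}
\end{align}
\end{theorem}

Our second result shows that a loss of this kind is unavoidable, even for procedures that use all of $\y$.

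\begin{theorem}\label{thm:lower}
There are constants $c,C$ with the following property. Suppose that $k\le n$, $T\le t_0$ and $\kappa\ge C\lambda_\eps$. Put
\[
L=\exp(c\kappa/\lambda_\eps)\quad\text{for }\cG,\qquad L=c\kappa/\lambda_\eps\quad\text{for }\cW,
\]
and
\[
M=\max\Big(1,\frac n{kL}\Big),\qquad
\Delta=\frac{c\,\eps}{\sqrt M\,\log\big(2\min(M,\kappa L)\big)}.
\]
For every $\x$ there is a model in the class such that
\begin{equation}\label{eq:lower}
\TV(P_T,P_t)\le\tfrac14\qquad\text{for all }t\in[T,(1+\Delta)T].
\end{equation}
Under this model, $\E_T\,\eta(|t-T|\le c'\Delta T\mid\x,\y)\le\frac12$ for a constant $c'>0$.
\end{theorem}

Now let $k=k_n\le n$ and $T=T_n\le t_0$. Call the divergence time \emph{estimable} in a class if, for every sequence of known models in the class and every sequence of ancestors, there are estimators whose ratio to $t$ tends to one in $P_t$-probability, uniformly over $t\in[T,2T]$.

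\begin{corollary}\label{cor:threshold}
Fix $\eps\in(0,\bar\eps]$ and suppose that $nT\to\infty$. There are constants $c_\eps,C_\eps>0$ such that the following hold.
\begin{enumerate}
\item[(i)] In $\cG$, the divergence time is estimable if $kT\le c_\eps\log(nT)$, and it is not estimable if $kT\ge C_\eps\log(nT)$.
\item[(ii)] In $\cW$, the divergence time is estimable if and only if $k^2T/n\to0$.
\end{enumerate}
The posterior of $t/T$ concentrates at one, in $P_T$-probability, in the first case of (i). In $\cW$ it does so whenever $k^2T\log(2+kT)/n\to0$.
\end{corollary}

\begin{remark}
For fixed $\eps$, large $kT$ and $T\le t_0$, the two theorems place the worst-case relative error of the best estimator between
\begin{align*}
&c\min\Big(1,\frac{e^{ckT}}{\sqrt{nT}}\Big)&&\text{and}&&\frac{Ce^{CkT}}{\sqrt{nT}}&&\text{in }\cG,\\
&\frac c{\log(kT)}\min\Big(1,\frac{kT}{\sqrt{nT}}\Big)&&\text{and}&&\frac{CkT}{\sqrt{nT}}&&\text{in }\cW,
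\end{align*}
with constants that here depend on $\eps$. The corrected $p$-distance attains both upper bounds. The mean of $r$ is of order $nT$, so in terms of the data the two thresholds read $k\hat p\asymp\log r$ and $k\hat p\asymp\sqrt r$.
\end{remark}

\begin{remark}
Weak dependence enters through its square. If $\eps^2kT=O(1)$, Theorem~\ref{thm:upper} gives the independent-site rate $(nT)^{-1/2}$, whatever the form of the interactions. If $\eps^2kT\ge C\lambda_\eps\log(e+nT)$, Theorem~\ref{thm:lower} gives a relative error of order $\eps$ in $\cG$. The factor $\lambda_\eps$ between the two theorems may be an artifact of the proof.
\end{remark}

\begin{remark}
The models in Theorem~\ref{thm:lower} are built for the purpose. Their rates are site-specific and are chosen given $\x$ and the scale of $T$. They show what can be guaranteed from rate bounds and context size alone. We claim no lower bound for reversible or translation-invariant models, and the constants in Corollary~\ref{cor:threshold}(i) do not match.
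\end{remark}

Above the thresholds, the $p$-distance still gives the order of magnitude of $T$. The next bound holds for arbitrary contexts and has the form suggested in \cite{MS}.

\begin{proposition}\label{prop:nolog}
There are $c,C$ such that, for every model and all $\x,\y$ with $1\le r\le cn$,
\[
\eta\big(t\notin[\hat p/C,\,C\hat p]\mid\x,\y\big)\le e^{-r}/\eta_0([\hat p,2\hat p]).
\]
\end{proposition}

Theorem~\ref{thm:upper} stops at the level $p_*$, beyond which $\bar p$ need not increase. Known random variation of rates across sites removes this restriction.

\begin{theorem}\label{thm:long}
Take a model in $\cG$ or $\cW$ and multiply all rates at site $i$ by $\rho_i$, where $\rho_1,\dots,\rho_n$ are independent, uniform on $[1,2]$ and observed. For every $\delta>0$ there is $c_\delta>0$ such that the following holds for large $n$. Let $1\le T_{\max}\le c_\delta\log n$ and $u=n^\delta\sqrt{K(T_{\max})/n}$. There is an estimator $\tilde T$ with
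\[
P_T(|\tilde T-T|>u)\le e^{-n^\delta}\qquad\text{for all }T\in[0,T_{\max}].
\]
Under the uniform prior on $[0,T_{\max}]$, we also have $\E_T\,\eta(|t-T|>2u\mid\x,\y,\rho)\le e^{-n^\delta/3}$ for $T\in[1,T_{\max}]$. Here $P_T$ and $\E_T$ include the randomness of $\rho$.
\end{theorem}

In $\cG$ the error tends to zero if $\delta<1/4$ and $(1+\eps^2k)T_{\max}$ is a small enough multiple of $\log n$. For bounded $k$ this horizon has the best possible order, because independent sites are within $ne^{-ct}$ of equilibrium at time $t$; compare \cite{MiS}.

\section{Proofs of Theorems~\ref{thm:upper} and \ref{thm:lower}}\label{sec:proof}

\subsection{Overview}

The upper bound rests on the following inequality. It lets us use Chernoff bounds for independent sites at the cost of a factor $K(t)$ in the exponent.

\begin{theorem}\label{thm:holder}
There is a constant $C_0$ such that, for every model in $\cG$ or $\cW$, every $\x$, every $t\ge0$ and all positive functions $f_1,\dots,f_n$ on $\mathscr A$,
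\[
\E\prod_{i=1}^nf_i(X_i(t))\le\prod_{i=1}^n\Big(\E f_i(X_i(t))^{K(t)}\Big)^{1/K(t)}.
\]
In the setting of Theorem~\ref{thm:long}, the same holds for functions $f_i(\rho_i,X_i(t))$ that are bounded away from zero and infinity.
\end{theorem}

For the lower bound, a large variance of $\hat p$ is not enough, since some other statistic could reveal $T$. We need a random change of speed that affects all the sites and leaves almost no trace. We split the sites into blocks and arrange the blocks in a rooted tree. Each block favors substitutions that bring its number of differences from $\x$ closer to that of its parent. A small group of sites, the \emph{switch}, speeds up the root for a short random time. All the blocks follow the root, and they later forget when the extra substitutions occurred. The main work is to show that forgetting takes a time of order at most $\lambda_\eps/(\eps^2k)$ per level of the tree. The outcome is the following statement.

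\begin{theorem}\label{thm:locked}
There are constants $c_2,C_2$ with the following property. Let $T\le t_0$ and $\kappa\ge C_2\lambda_\eps$. Let $1\le L\le\exp(c_2\kappa/\lambda_\eps)$ for $\cG$, or $1\le L\le c_2\kappa/\lambda_\eps$ for $\cW$. Let $k\le m\le3kL$ and $1\le\zeta\le kT/24$. For every ancestor of length $m$ there are a model on $m$ sites in the class and laws $\tilde P_t$ such that, for $t,t'\in[T,3T/2]$,
\[
\TV(P_t,\tilde P_t)\le\delta:=Ce^{-c\zeta}+e^{-c\kappa},\qquad
\Hel(\tilde P_t,\tilde P_{t'})\le\frac{C\zeta\,|t-t'|}{\eps T}.
\]
\end{theorem}

Neither bound grows with the number $m$ of sites. We also need three elementary facts, proved in the appendix. The last is a testing argument of Le Cam \cite{LeCam}.

\begin{lemma}\label{lem:basic}
The following hold for arbitrary contexts.
\begin{enumerate}
\item[(a)] Fix a sequence $\z$. From any starting state, the indicators $\ind\{X_i(t)\ne z_i\}$ can be coupled to dominate independent chains on $\{0,1\}$ with the same initial values, upward rate $q\gmin$ and downward rate $\gmax$.
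\item[(b)] For a model on $m$ sites, $\phi(t)=\sqrt{P_t}$ satisfies $\|\phi'(t)\|_2\le C\sqrt{m/t}$. If $mt\ge1$, then also $\|\phi''(t)\|_2\le Cm/t$.
\item[(c)] For any prior, any event $\cE$ of the data, and sets of times $A,J$ with $\eta_0(J)>0$,
\[
\E_T\,\eta(A\mid\text{data})\le P_T(\cE^c)+\sup_{t\in J}\TV(P_T,P_t)+\frac1{\eta_0(J)}\int_AP_t(\cE)\,\eta_0(dt).
\]
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

We may assume $nT\ge1$, since otherwise the bounds are trivial. Put $g=q\gmin+\gmax$. The forward equation gives $\bar p'\ge g(p_*-\bar p)$, so $(p_*-\bar p(t))e^{gt}$ is nonincreasing. Comparing its values at $0$ and $T$ gives $T\le C$. Comparing its values at $t$ and $T$ then gives $c_1\in(0,1)$ with
\begin{equation}\label{eq:slope}
\frac{\bar p(t)-\bar p(T)}{t-T}\ge c_1\quad(0\le t\le2T,\ t\ne T),\qquad p_*-\bar p(T)\ge c_1T.
\end{equation}

A Bernoulli variable $\xi$ with mean $p$ satisfies $\E e^{\lambda(\xi-p)}\le e^{p\lambda^2}$ for $|\lambda|\le1$. For $t\le2T$, Theorem~\ref{thm:holder} therefore gives
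$\E_t\exp\big(\lambda n(\hat p-\bar p(t))/K\big)\le\exp\big(n\bar p(t)\lambda^2/K\big)$.
We have $\bar p(t)\le CT$, and the choice $\lambda=\pm cu/T$ yields
\begin{equation}\label{eq:conc}
P_t\big(|\hat p-\bar p(t)|\ge u\big)\le2\exp\Big(-\frac{cnu^2}{KT}\Big),\qquad t\le2T,\quad0\le u\le T.
\end{equation}

Let $u_0=c_1T/3$ and $\cE=\{|\hat p-\bar p(T)|\le\Delta u_0\}$, and put $z^2=nT\Delta^2/K$. By \eqref{eq:conc}, $P_T(\cE^c)\le2e^{-cz^2}$. By \eqref{eq:slope}, $|\hat T-T|\le\Delta T$ on $\cE$. This proves \eqref{eq:est}.

Let $A=\{t:|t-T|>\Delta T\}$. For $t\in A\cap[0,2T]$, \eqref{eq:slope} and \eqref{eq:conc} give $P_t(\cE)\le2\exp(-cn(t-T)^2/(KT))$. Hence
\begin{equation}\label{eq:near}
\int_{A\cap[0,2T]}P_t(\cE)\,\eta_0(dt)\le C\sqrt{KT/n}\;e^{-cz^2}.
\end{equation}

Now let $t>2T$. Except with probability $2e^{-cnT/K}$, the $p$-distance at time $2T$ is at least $\bar p(T)+2u_0$. Apply Lemma~\ref{lem:basic}(a) with $\z=\x$ from that time on. The comparison chains have equilibrium mean $p_*\ge\bar p(T)+2u_0$, so their average mean stays at least $\bar p(T)+2u_0$. A Chernoff bound gives
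\[
P_t(\cE)\le3e^{-cnT/K}\qquad(t>2T).
\]
If $T$ is below a small constant and $t\ge CT$, we can instead start the comparison at time $0$. The chains then have mean $p_*(1-e^{-gt})\ge2(\bar p(T)+u_0)$, so $P_t(\cE)\le e^{-cn\min(t,1)}$. Integrate the first bound alone when $T$ is bounded below, and both bounds otherwise. Using $1/n\le T$ and $z^2\le nT/K$, we obtain
\begin{equation}\label{eq:far}
\int_{2T}^\infty P_t(\cE)\,\eta_0(dt)\le CTe^{-cnT/K}\le C\sqrt{KT/n}\;e^{-cz^2}.
\end{equation}

Finally, take $J=[T,T+a\sqrt{T/n}]$ with $a\in(0,1]$. Then $\eta_0(J)\ge ca\sqrt{T/n}$, and $\TV(P_T,P_t)\le Ca$ on $J$ by Lemma~\ref{lem:basic}(b). By Lemma~\ref{lem:basic}(c), \eqref{eq:near} and \eqref{eq:far},
\[
\E_T\,\eta(A\mid\x,\y)\le2e^{-cz^2}+Ca+C\sqrt K\,e^{-cz^2}/a.
\]
The choice $a=e^{-cz^2/2}$ proves \eqref{eq:post}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Cut the sequence into $\lfloor M\rfloor$ consecutive components of nearly equal size. Each has between $k$ and $3kL$ sites. Let $M_0=\min(M,\kappa L)$ and $\zeta=C_3\log(2M_0)$. Choose $C_3$ large, then the constant in $L$ small, and then the lower bound on $\kappa/\lambda_\eps$ large. Since $kT\ge\kappa/\bar\eps^2$, the hypotheses of Theorem~\ref{thm:locked} then hold, and
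\[
\delta\le(4M_0)^{-2}.
\]
Let the components evolve independently under the models of that theorem. We claim that
\begin{equation}\label{eq:product}
\TV(P_T,P_{T+u})\le\frac18+\frac{C\sqrt M\,\zeta u}{\eps T},\qquad0\le u\le T/4.
\end{equation}

If $M\le\kappa L$, replace the law of each component by $\tilde P_T$ or $\tilde P_{T+u}$. This costs at most $2M\delta\le1/8$, and subadditivity of $\Hel^2$ gives \eqref{eq:product}.

If $M>\kappa L$, there are too many components to add up the errors, so we bound the derivative instead. Let $\phi(t)$ be the square root of the law of one component, of size $m$. Put $v=1/(\eps m)$, which is at most $T/4$ because $\eps mT\ge\kappa/\bar\eps$. For $t\in[T,5T/4]$, Taylor's formula, Lemma~\ref{lem:basic}(b) and Theorem~\ref{thm:locked} give
\[
\|\phi'(t)\|_2\le\frac{\|\phi(t+v)-\phi(t)\|_2}v+\frac{Cvm}T
\le\frac{C\zeta+2\sqrt{2\delta}\,\eps^2mT+C}{\eps T}\le\frac{C\zeta}{\eps T}.
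\]
The last step uses $\eps^2mT\le3\kappa L$ and $\delta\le(\kappa L)^{-2}$. Integrating in $t$ and using subadditivity again gives \eqref{eq:product}.

Inequality \eqref{eq:lower} follows from \eqref{eq:product}. For the posterior statement, apply Lemma~\ref{lem:basic}(c) with $\cE$ the whole space, $J=[T,(1+\Delta)T]$ and $A=\{|t-T|\le c'\Delta T\}$. The resulting bound is $\frac14+\eta_0(A)/\eta_0(J)$, which is at most $\frac12$ for small $c'$.\qed

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The positive statements follow from Theorem~\ref{thm:upper} with $p_0=p_*/2$. The estimator needs $nT/K\to\infty$, and the posterior needs $nT/(K\log K)\to\infty$.

If $kT\ge C_\eps\log(nT)$, then $M=1$ in Theorem~\ref{thm:lower} for $\cG$. If $k^2T/n$ is bounded below along a subsequence, then $kT\to\infty$ along it, and $M$ is bounded for $\cW$. In either case $\Delta$ is bounded below, and \eqref{eq:lower} rules out an estimator that is consistent at both $T$ and $(1+\Delta)T$.
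\end{proof}

\section{Supporting Details}\label{sec:details}

\subsection{An Entropy Hierarchy and the Proof of Theorem~\ref{thm:holder}}

We first discretize time. Let $\mathbf Q_i$ be the part of the rate matrix that changes site $i$, and let $h=t/N$ with $N$ large. Starting from $\x$, apply the kernels $\mathbf I+h\mathbf Q_1,\dots,\mathbf I+h\mathbf Q_n$ in turn, and repeat this sweep $N$ times. One sweep equals $\mathbf I+h\sum_i\mathbf Q_i+O(h^2)$, so the final law tends to $P_t$ as $N\to\infty$.

Step $s\in\{1,\dots,nN\}$ writes a letter $\xi_s$ at a site $i(s)$. Let $\pi$ be the law of $(\xi_s)$, and let $\nu$ be any other positive law on the same space. For a set $S$ of sites, let $H_s(S)$ be the relative entropy of $\nu$ with respect to $\pi$ on the variables $\{\xi_{s'}:s'\le s,\ i(s')\in S\}$. Put
\[
e_s=\E_\nu\KL\big(\nu(\xi_s\in\cdot\mid\xi_{<s})\,\big\|\,\pi(\xi_s\in\cdot\mid\xi_{<s})\big),
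\qquad\text{so that}\quad\sum_se_s=\KL(\nu\|\pi).
\]

\begin{lemma}\label{lem:hierarchy}
Let $i=i(s)$. If $i\notin S$, then $H_s(S)=H_{s-1}(S)$. There is a constant $C_0$ such that, with $\vartheta=C_0\eps^2$ and $h$ small, if $i\in S$ then
\[
H_s(S)\le2e_s+(1-\vartheta h)H_{s-1}(S)+\vartheta h\,H_{s-1}(S\cup\cC_i).
\]
\end{lemma}

\begin{proof}
The first statement is immediate. Let $i\in S$, and let $\cF$ be the history of the sites in $S$ before step $s$. Define three laws on $\mathscr A$:
\[
a_1=\nu(\xi_s\in\cdot\mid\cF),\qquad
a_2=\E_\nu\big[\pi(\xi_s\in\cdot\mid\xi_{<s})\mid\cF\big],\qquad
a_3=\pi(\xi_s\in\cdot\mid\cF).
\]
By the chain rule, $H_s(S)-H_{s-1}(S)=\E_\nu\KL(a_1\|a_3)$. The Gibbs variational inequality gives $\E_{a_1}\log(a_2/a_3)\le\KL(a_1\|a_2)+\log\E_{a_2}(a_2/a_3)$. Therefore
\[
\KL(a_1\|a_3)\le2\KL(a_1\|a_2)+\sum_b\frac{(a_2(b)-a_3(b))^2}{a_3(b)}.
\]
By joint convexity, $\E_\nu\KL(a_1\|a_2)\le e_s$.

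Let $V$ be the total variation distance between the conditional laws, given $\cF$, of the current letters in $\cC_i$ under $\nu$ and under $\pi$. The current letter at $i$ is determined by $\cF$. By \eqref{eq:strength}, each rate at $i$ then varies by at most $C\eps$ as the context varies. So $|a_2(b)-a_3(b)|\le C\eps hV$ for every $b$, while $a_3(b)\ge h\gmin$ for small $h$. The sum over $b$ is thus at most $C\eps^2hV^2$. Finally, Pinsker's inequality and the chain rule give
$2\E_\nu V^2\le H_{s-1}(S\cup\cC_i)-H_{s-1}(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
Mark each step independently with probability $\vartheta h$. For a site $j$, define sets backward in time from $S^j_{nN}=\{j\}$. Put $S^j_{s-1}=S^j_s\cup\cC_{i(s)}$ if step $s$ is marked and $i(s)\in S^j_s$, and put $S^j_{s-1}=S^j_s$ otherwise. Iterating Lemma~\ref{lem:hierarchy} gives $H_{nN}(\{j\})\le2\sum_se_s\Prob(i(s)\in S^j_s)$. Since $S^j_s\subset S^j_0$,
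\begin{equation}\label{eq:subadd}
\sum_jH_{nN}(\{j\})\le K_N\,\KL(\nu\|\pi),\qquad K_N=2\max_i\sum_j\Prob(i\in S^j_0).
\end{equation}

Now run an infection forward in time from $I_0=\{i\}$. At a marked step $s$, the site $i(s)$ becomes infected if its context contains an infected site. The event $I_s\cap S^j_s\ne\emptyset$ does not depend on $s$, so $\sum_j\Prob(i\in S^j_0)=\E|I_{nN}|$. As $N\to\infty$, the infection converges to a chain $I(t)$ in which a site becomes infected at rate $\vartheta$ while its context meets $I(t)$.

In $\cG$, the total rate of infection is at most $\vartheta k|I(t)|$, so $\E|I(t)|\le e^{\vartheta kt}$. In $\cW$, each end of $I(t)$ moves outward with mean speed at most $\vartheta\sum_{1\le d\le k/2}d\le\vartheta k^2/4$. The total rate of infection is at most $\vartheta(k+\max I(t)-\min I(t))$, so
\[
\E|I(t)|\le1+\vartheta kt+\vartheta^2k^2t^2/4.
\]
In both classes, $\lim_NK_N\le K(t)$.

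Regard $f_j$ as a function of the last letter written at site $j$, and take $\nu\propto\pi\prod_jf_j$. By \eqref{eq:subadd} and the variational inequality at each site,
\begin{align*}
\log\E_\pi\prod_jf_j&=\sum_j\E_\nu\log f_j-\KL(\nu\|\pi)\\
&\le\frac1{K_N}\sum_j\Big(\E_\nu\log f_j^{K_N}-H_{nN}(\{j\})\Big)
\le\frac1{K_N}\sum_j\log\E_\pi f_j^{K_N}.
\end{align*}
Let $N\to\infty$ and use that $L^p$ norms increase with $p$.

With random multipliers, add $n$ initial unmarked steps, the $i$th of which writes $\rho_i$ at site $i$. At these steps $a_2=a_3$, so the increment of $H_s(S)$ is at most $e_s$. At later steps $\cF$ determines $\rho_i$, and Lemma~\ref{lem:hierarchy} holds with $2\gmax$ in place of $\gmax$. We take $C_0$ large enough for both settings.
\end{proof}

\subsection{Construction of the Locked Model}

In this subsection and the next three we assume the hypotheses of Theorem~\ref{thm:locked}. Since $k\ge\kappa/(\bar\eps^2t_0)$, we may assume that $k$ is large. Put $\gamma=\sqrt{\gmin\gmax}$ and $\theta=c_0\eps$, where $c_0\in(0,1)$ is fixed in Lemma~\ref{lem:drift}.

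The first $s=\lceil\zeta/T\rceil\le k/12$ sites form the switch. Cut the remaining sites into $B=\lceil5(m-s)/k\rceil\le16L$ consecutive blocks, with sizes $\ell_v\in\{\ell,\ell+1\}$. Then $k/7\le\ell\le k/5$. The first block is the root and has label $0$. For $\cW$, the parent $v^-$ of a block $v$ is the block to its left. For $\cG$, arrange the blocks in a balanced binary tree. The depth $D\ge1$ satisfies $B\le2^{D+1}$ and
\begin{equation}\label{eq:depth}
D\le16L\quad\text{for }\cW,\qquad D\le4+\log_2L\quad\text{for }\cG.
\end{equation}

Let $N_v$ be the number of sites in block $v$ that differ from $\x$. Say that the switch is \emph{on} if at most two of its sites differ from $\x$. The rates are as follows.
\begin{itemize}
\item In the switch, every substitution has rate $\gamma$.
\item In the root, every substitution has rate $(1+\theta)\gamma$ if the switch is on, and $\gamma$ if it is off.
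\item In any other block $v$, a substitution has rate $\gamma e^{\eps}$ if it decreases $|N_{v^-}-N_v|$, rate $\gamma e^{-\eps}$ if it increases it, and rate $\gamma$ otherwise.
\end{itemize}
All rates lie in $[\gamma e^{-\eps},\gamma e^\eps]\subset[\gmin,\gmax]$. Each context has at most $2\ell+1$ sites, and each site belongs to at most $3\ell+2$ contexts. In the path arrangement, the context of a site lies within distance $2\ell+1\le k/2$. So the model belongs to the required class.

Relabel the letters at each site so that $\x$ is a constant word. The model is invariant under permutations of the sites in a block, and under permutations of the non-ancestral letters at a site. Given the switch and the counts $N=(N_v)$, the sequence is therefore uniform at all times. It is enough to study the switch and the counts.

Put
\[
\beta_v(u)=q\gamma(\ell_v-u),\qquad\mu(u)=\gamma u,\qquad w(d)=e^{-\eps|d|}.
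\]
For $v\ne0$ and $d=N_{v^-}-N_v$, the count $N_v$ has birth and death rates
\begin{equation}\label{eq:rates}
\beta_v(N_v)\frac{w(d-1)}{w(d)}\qquad\text{and}\qquad\mu(N_v)\frac{w(d+1)}{w(d)}.
\end{equation}
Call a count \emph{free} if its rates are simply $\beta_v$ and $\mu$. The root is free while the switch is off.

Fix a path from the root and label its blocks $0,1,\dots,D'$, where $1\le D'\le D$. Let $G_j$ be the generator of the chain $(N_j,\dots,N_{D'})$ in which $N_j$ is free and the later counts follow \eqref{eq:rates}.

\subsection{Drift and Intertwining Bounds}

The first lemma says that the descendants of a block stay close to it. Define
\[
\alpha=\tfrac14\theta(1-e^{-\eps})\gamma\ell,\qquad\alpha'=\gamma\eps\ell,\qquad\omega=\alpha/\alpha',
\]
and
\[
\Phi_j=\sum_{i=j+1}^{D'}\omega^{i-j-1}e^{\theta|N_i-N_j|},\qquad\Phi_{D'}=0.
\]
Once $c_0$ is fixed, $\alpha T$ is of order $\kappa$ and $\omega$ is of order $\eps$.

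\begin{lemma}\label{lem:drift}
If $c_0$ is small enough, then $\omega<1$ and, for $0\le j<D'$,
\[
G_j\Phi_j\le-\alpha\Phi_j+\alpha'\,\ind\{N_{j+1}=N_j\}.
\]
This remains true if the rates of $N_j$ are multiplied by $1+\theta$.
\end{lemma}

\begin{proof}
Write $\psi_i=e^{\theta|N_i-N_j|}$, so that $\psi_j=1$, and let $i>j$. Suppose first that $\psi_i>\psi_{i-1}$ and $N_i>N_j$. Then $N_i>N_{i-1}$, so births at $i$ carry the factor $e^{-\eps}$ and deaths the factor $e^{\eps}$. Expanding $e^{\pm\theta}$ gives
\[
\frac{G_j\psi_i}{\psi_i}\le\theta\big[\beta_i(N_i)e^{-\eps}-\mu(N_i)e^\eps-\beta_j(N_j)+\mu(N_j)\big]+C\theta^2\ell.
\]
The last term also covers a factor $1+\theta$ in the rates of $N_j$. Since $N_i\ge N_j+1$ and $\ell_i\le\ell_j+1$, we have $\beta_i(N_i)\le\beta_j(N_j)$ and $\mu(N_j)\le\mu(N_i)$. Also $\beta_i+\mu\ge\gamma\ell$. The bracket is thus at most $-(1-e^{-\eps})\gamma\ell$, and $G_j\psi_i\le-2\alpha\psi_i$ for small $c_0$. The case $\psi_i>\psi_{i-1}$, $N_i<N_j$ is the same with births and deaths exchanged.

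In every state we have $G_j\psi_i+2\alpha\psi_i\le C\theta\ell\psi_i\le\alpha'\psi_i$ for small $c_0$. Together these bounds give
\[
G_j\psi_i\le-2\alpha\psi_i+\alpha'\psi_{i-1}\ind\{\psi_i\le\psi_{i-1}\}.
\]
Multiply by $\omega^{i-j-1}$ and sum over $i$. The positive term for $i=j+1$ is $\alpha'\ind\{N_{j+1}=N_j\}$. The other positive terms add up to at most $\alpha'\omega\Phi_j=\alpha\Phi_j$.
\end{proof}

Lemma~\ref{lem:drift} needs the leading count to be nearly free. An actual parent is not free, and it can move as fast as its child. The next lemma overcomes this: once its own parent is summed out, a count behaves like a free one, up to an error rate that does not grow with $\ell$.

For a function $f$ of $(N_0,\dots,N_{D'})$, define a function of $(N_j,\dots,N_{D'})$ by
\[
\Lambda_jf=\sum_{N_0,\dots,N_{j-1}}\ \prod_{i=1}^jw(N_{i-1}-N_i)\,f,\qquad\Lambda_0f=f.
\]

\begin{lemma}\label{lem:intertwine}
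There is a constant $C_1$ such that $\Lambda_jG_0f\le(G_j+C_1j)\Lambda_jf$ for all $f\ge0$ and $0\le j\le D'$.
\end{lemma}

\begin{proof}
For a function $f\ge0$ of $(N_j,\dots,N_{D'})$, put $\Lambda f=\sum_{N_j}w(N_j-N_{j+1})f$. By induction on $j$, it suffices to show that $\Lambda G_jf\le(G_{j+1}+C_1)\Lambda f$.

Write $u=N_j$, $v=N_{j+1}$ and $d=u-v$. The rates of the counts after $j+1$ do not involve $u$, so those parts of the generator commute with $\Lambda$. By \eqref{eq:rates}, the terms containing $f(u,v\pm1)$ are the same in $\Lambda G_jf$ and in $G_{j+1}\Lambda f$. Hence $\Lambda G_jf-G_{j+1}\Lambda f=\sum_uR(u,v)f(u,v)$, where
\begin{align*}
R(u,v)\le{}&w(d-1)\beta_j(u-1)+w(d+1)\mu(u+1)-w(d)\big(\beta_j(u)+\mu(u)\big)\\
&-\beta_{j+1}(v)\big(w(d-1)-w(d)\big)-\mu(v)\big(w(d+1)-w(d)\big).
\end{align*}
There is equality except at $u\in\{0,\ell_j\}$, where one positive term is absent. The right side equals
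\[
q\gamma(\ell_j-\ell_{j+1}-d)\big(w(d-1)-w(d)\big)+\gamma d\big(w(d+1)-w(d)\big)+q\gamma w(d-1)+\gamma w(d+1).
\]
Since $w$ decreases in $|d|$, we have $d\,(w(d-1)-w(d))\ge0$ and $d\,(w(d+1)-w(d))\le0$. So the terms proportional to $d$ are nonpositive. The remaining terms are at most $C_1w(d)$, because $|\ell_j-\ell_{j+1}|\le1$ and $w(d\pm1)\le e^{\bar\eps}w(d)$.
\end{proof}

\subsection{Coupling Construction}

Let $Z=\sum_{d\in\mathbb Z}w(d)\le1+2/\eps$. Because $T\le t_0$, the number of substitutions in a block during a time $T$ is dominated by a Poisson variable with mean $\ell/8$. Therefore
\begin{equation}\label{eq:box}
\Prob(\text{a given block has more than }\ell/4\text{ substitutions in time }T)\le e^{-c\ell}.
\end{equation}

\begin{lemma}\label{lem:forget}
Consider the counts on the whole tree, with a free root. Let $H\ge0$ be an integer, and let $\nu=(\nu_v)$ satisfy $\nu_v\le\ell/4$ and $|\nu_v-\nu_0|\le H$ for all $v$. The laws at time $T/2$ started from $\nu$ and from the constant vector $\nu_0$ are at total variation distance at most
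\[
2HB\Big(e^{-c\ell}+D(Z/\omega)^De^{\theta H+(C_1D-\alpha)T/2}\Big).
\]
\end{lemma}

\begin{proof}
\emph{Reduction to neighboring states.} Lower all entries above $\nu_0$ by one, and repeat until none is left. Then raise the entries below $\nu_0$ in the same way. This joins $\nu$ to the constant vector in at most $2H$ steps, through vectors that satisfy the same hypotheses. So it suffices to treat two copies $N'$ and $N$ with the same root and with $N'\le N\le N'+1$ initially.

At each block, let the copies have births together at the smaller of their two birth rates, and likewise for deaths. The roots then stay equal. In \eqref{eq:rates}, the birth factor is nondecreasing in $d$ and the death factor is nonincreasing. If $N'_v=N_v$, then $d$ is at least as large in $N$ as in $N'$, so an unmatched move is a birth in $N$ or a death in $N'$. If $N_v=N'_v+1$, then $d$ is at most as large in $N$ as in $N'$, so an unmatched move is a birth in $N'$ or a death in $N$. Thus $N'\le N\le N'+1$ at all times.

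\emph{A counter for coalescence.} Fix a path $0,\dots,D'$ from the root. Let $J^*(t)$ be the largest $j$ such that the copies agree at blocks $0,\dots,j$. It never decreases. Suppose that $J^*=j<D'$ and $N_{j+1}=N_j\le\ell/2$. Then $N'_{j+1}=N_j-1$, and an unmatched birth in $N'$ at block $j+1$ has rate at least
\[
\beta_{j+1}(N_{j+1})(e^\eps-e^{-\eps})\ge\alpha'.
\]
This move increases $J^*$ and leaves $N$ unchanged.

Let $J(t)$ start at $0$ and move from $j<D'$ to $j+1$ at rate $\alpha'\ind\{N_{j+1}=N_j\}$, without changing $N$. When $J=J^*$ and no count in $N$ exceeds $\ell/2$, we obtain these jumps by thinning the unmatched births just described. At other times we use an independent clock. Then $(N,J)$ is a Markov chain, and $J\le J^*$ until some count in $N$ exceeds $\ell/2$. By \eqref{eq:box}, that happens before time $T/2$ with probability at most $Be^{-c\ell}$.

There are at most $B$ paths, and initially $\Phi_0\le De^{\theta H}$. So it remains to prove
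\begin{equation}\label{eq:counter}
\Prob(J(t)<D')\le(Z/\omega)^{D'}e^{(C_1D-\alpha)t}\,\Phi_0(N(0)).
\end{equation}

\emph{Proof of \eqref{eq:counter}.} Let $f_j(t,N)$ be the probability that $J(t)<D'$ when the chain starts from $(N,j)$. Then $f_{D'}=0$, and for $j<D'$,
\[
\partial_tf_j=G_0f_j+\alpha'\ind\{N_{j+1}=N_j\}(f_{j+1}-f_j).
\]
Put $g_j=\Lambda_jf_j$. The indicator does not involve the variables summed by $\Lambda_j$. When $N_j=N_{j+1}$, we have $\Lambda_jf_{j+1}\le g_{j+1}$, since the left side is the term with weight $w(0)=1$ in the sum over $N_j$ that defines $g_{j+1}$. Lemma~\ref{lem:intertwine} now gives
\begin{equation}\label{eq:system}
\partial_tg_j\le(G_j+C_1D)g_j+\alpha'\ind\{N_{j+1}=N_j\}(g_{j+1}-g_j),\qquad g_j(0)\le Z^j.
\end{equation}

Define $\Psi_j=Z^{D'}\omega^{j-D'}e^{(C_1D-\alpha)t}\Phi_j$. When $N_j=N_{j+1}$, we have $\omega\Phi_{j+1}-\Phi_j=-1$. So the jump term in \eqref{eq:system}, applied to $\Psi$, cancels the positive term in Lemma~\ref{lem:drift}. It follows that $\Psi$ satisfies the reverse of the differential inequality in \eqref{eq:system}. Also $\Psi_j(0)\ge Z^j$ for $j<D'$, and $\Psi_{D'}=g_{D'}=0$. The system is finite and linear, and its off-diagonal coefficients are nonnegative. By comparison, $g_j\le\Psi_j$ at all times. The case $j=0$ is \eqref{eq:counter}.
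\end{proof}

\subsection{Proof of Theorem~\ref{thm:locked}}

\emph{The switch.} Let $W(t)$ be the sequence in the switch. Its substitutions occur at the constant total rate $sq\gamma$. The time $\sigma$ of the third one is Gamma distributed with shape $3$ and rate $sq\gamma$, and it is independent of the process $W'(v)=W(\sigma+v)$. The switch is on before $\sigma$. Let $A$ be the total time in $[0,T/8]$ during which $W'$ is on.

Let $\cE$ be the event that the switch is off throughout $[T/8,3T/2]$. Independently for each switch site, with probability at least $cT$ the site has exactly one substitution in $[0,3T/2]$ and this occurs before $T/8$. Three such sites force $\cE$. Hence $\Prob(\cE^c)\le Ce^{-c\zeta}$. On $\cE$ we have $\sigma\le T/8$, and the total time for which the switch is on up to any $t\in[T/2,3T/2]$ is $\sigma+A$.

The root count is a free count $\tilde N$, independent of $W$, run at speed $1+\theta$ while the switch is on and at speed $1$ otherwise. For $t\in[T,3T/2]$, define
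\[
\xi_t=\Big(W'\big(\max(t-\sigma,T/2)\big),\ \tilde N\big(t-T/2+\theta\sigma+\theta A\big)\Big).
\]
On $\cE$ we have $\xi_t=(W(t),N_0(t-T/2))$.

We obtain $\tilde P_t$ from $\xi_t$ by a kernel that does not depend on $t$. Use the first entry as the switch. Set all counts equal to the second entry, capped at $\ell$, and run them for time $T/2$ with a free root. Then draw the blocks uniformly given their counts.

\emph{The total variation bound.} Let $H=\lfloor\alpha T/(4\theta)\rfloor\le C\kappa/\eps$. All counts start at zero, and Lemma~\ref{lem:drift} applies in both states of the switch. So along any path, $\E\Phi_0\le D+1/\omega$ at all times. By Markov's inequality,
\[
\Prob\Big(\max_v|N_v-N_0|>H\text{ at time }t-T/2\Big)\le B(D+1)\omega^{-D}e^{-\alpha T/4}.
\]
By \eqref{eq:box}, all counts are at most $\ell/4$ at that time, except with probability $Be^{-c\ell}$.

Condition on the whole path of $W$ and on $N(t-T/2)$. On $\cE$ the root is free during $[t-T/2,t]$, so Lemma~\ref{lem:forget} applies outside the two exceptional events above. Now use $B\le2^{D+1}$, $Z/\omega\le C\eps^{-2}$, $\theta H\le\alpha T/4$, $\alpha T\ge c\kappa$ and $\ell\ge c\kappa$. The errors add up to
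\[
\TV(P_t,\tilde P_t)\le Ce^{-c\zeta}+\kappa\exp(CD\lambda_\eps-c\kappa).
\]
By \eqref{eq:depth}, $D\lambda_\eps\le4\lambda_\eps+16c_2\kappa$ in both classes. The first bound of the theorem follows when $c_2$ is small and $C_2$ is large.

\emph{The Hellinger bound.} Hellinger distance does not increase under a kernel. So it suffices to compare, at times $t$ and $t'$, the joint laws of
\[
\tau=t+\theta\sigma,\qquad W'|_{[0,T/8]},\qquad\xi_t.
\]
The law of $\tau$ is a location family in $t$. A Gamma density with shape $3$ and rate $a$ has Fisher information $a^2$ for its location. The two laws of $\tau$ are therefore within Hellinger distance $Cs|t-t'|/\theta$. The path $W'|_{[0,T/8]}$ is independent of $\tau$, and its law does not depend on $t$.

Given $\tau$ and this path, the two entries of $\xi_t$ are independent. The second is $\tilde N(\tau-T/2+\theta A)$, whose conditional law does not depend on $t$. The first is the switch, started from $W'(T/8)$ and run for the time
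\[
\max\big(t-(\tau-t)/\theta,\ T/2\big)-T/8.
\]
This time is at least $3T/8$, and it is Lipschitz in $t$ with constant $1+1/\theta$. By Lemma~\ref{lem:basic}(b), the two conditional laws are within Hellinger distance $C\sqrt{s/T}\,|t-t'|/\theta$, for every value of $\tau$.

By the triangle inequality, the distance between the joint laws is at most the sum of these two bounds. Since $s\le C\zeta/T$, $\zeta\ge1$ and $\theta=c_0\eps$, the sum is at most $C\zeta|t-t'|/(\eps T)$.\qed

\subsection{Proofs of Proposition~\ref{prop:nolog} and Theorem~\ref{thm:long}}

\begin{proof}[Proof of Proposition~\ref{prop:nolog}]
Counting only the $r!$ shortest paths from $\x$ to $\y$, as in \cite[Lemma~1]{MS}, gives $P_t(\y)\ge(\gmin t)^re^{-nq\gmax t}$. This is at least $\hat p^{\,r}e^{-C_4r}$ for $t\in[\hat p,2\hat p]$.

For an upper bound, apply Lemma~\ref{lem:basic}(a) with $\z=\y$. Let $g=q\gmin+\gmax$, $a=1-e^{-gt}$ and $z=a/\hat p$. For $r\le n/2$,
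\[
P_t(\y)\le\big((1-p_*)a\big)^r(1-p_*a)^{n-r}\le\hat p^{\,r}\exp\big(r[\log z-p_*z/2]\big).
\]
If $t<\hat p/C$, then $z\le g/C$. If $t>C\hat p$ and $\hat p\le c$, then $z\ge\frac12\min(gC,1/c)$. For large $C$ and small $c$, the bracket is at most $-C_4-1$ in both cases. Bayes' formula gives the claim.
\end{proof}

For Theorem~\ref{thm:long} we extrapolate the $p$-distance to sites of rate zero, which never saturate. The idea is akin to simulation--extrapolation for measurement error \cite{CS}.

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Let $g_i(t,\rho)=\Prob(X_i(t)\ne x_i\mid\rho_i=\rho)$ and $\lambda=q\gmax$. Give site $i$ a Poisson clock of rate $\rho\lambda$, and at each ring change its letter to $b$ with probability $\gamma_i(b;\z)/\lambda$. Conditioning on the number of rings gives
\[
g_i(t,\rho)=\sum_{j\ge1}e^{-\rho\lambda t}\frac{(\rho\lambda t)^j}{j!}\,a_{ij}(t),\qquad0\le a_{ij}(t)\le1,
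\]
where $a_{ij}(t)$ does not depend on $\rho$. So $g_i(t,\cdot)$ is entire, and its $l$th Taylor coefficient at zero is at most $(2\lambda t)^l/l!$ in absolute value.

Its derivative at zero is $\lambda t\,a_{i1}(t)$. A single ring is uniform on $[0,t]$, and site $i$ holds $x_i$ until it occurs. The derivative is therefore the integral over $[0,t]$ of the mean of $\sum_{b\ne x_i}\gamma_i(b;\cdot)$ in the process with site $i$ frozen. It follows that
\[
\Gamma(t)=\frac1n\sum_i\partial_\rho g_i(t,0)
\]
satisfies $\Gamma(0)=0$ and $\Gamma'\ge q\gmin$ on all of $[0,\infty)$.

Let $L_0,L_1,\dots$ be the orthonormal Legendre polynomials on $[1,2]$, and put $F=\sum_{j\le d}L_j'(0)L_j$. Then $\int_1^2FP=P'(0)$ for every polynomial $P$ of degree at most $d$. The coefficients of $L_j$ grow at most exponentially in $j$, so $|F|\le C_5^d$ on $[1,2]$ for an absolute constant $C_5>1$. Take $d=\lfloor\delta\log n/(4\log C_5)\rfloor$, so that $|F|\le n^{\delta/4}$. Define
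\[
\hat p_F=\frac1n\sum_iF(\rho_i)\ind\{y_i\ne x_i\},\qquad\tilde T=\Gamma^{-1}\big(\max(\hat p_F,0)\big).
\]
For $t\le c_\delta\log n$ with $c_\delta$ small, truncating the Taylor series at degree $d$ gives
\[
|\E_t\hat p_F-\Gamma(t)|\le C_5^d\sum_{l>d}\frac{(4\lambda t)^l}{l!}\le\Big(\frac{4eC_5\lambda t}d\Big)^d\le\frac1n.
\]
For $t\le T_{\max}$, Theorem~\ref{thm:holder} and Hoeffding's lemma give
\[
P_t\big(|\hat p_F-\E_t\hat p_F|\ge v\big)\le2\exp\Big(-\frac{nv^2}{2K(T_{\max})\,n^{\delta/2}}\Big).
\]
The choice $v=q\gmin u/2$ proves the bound on $\tilde T$ for large $n$.

For the posterior, apply Lemma~\ref{lem:basic}(c) with $\cE=\{|\tilde T-T|\le u\}$, $A=\{|t-T|>2u\}$ and $J=[T-e^{-n^\delta/2},T]$. We have $P_t(\cE)\le e^{-n^\delta}$ for $t\in A\cap[0,T_{\max}]$. Using Lemma~\ref{lem:basic}(b) conditionally on $\rho$, the three terms add up to at most
\[
e^{-n^\delta}+C\sqrt n\,e^{-n^\delta/2}+T_{\max}e^{-n^\delta/2},
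\]
which is at most $e^{-n^\delta/3}$ for large $n$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:basic}}

(a) Each indicator jumps up at rate at least $q\gmin$ and down at rate at most $\gmax$. When it equals its comparison chain, let the two jump together at the smaller of their rates. When they differ, let them move separately. This preserves the order. Each comparison chain jumps at its prescribed rates whatever the other coordinates are, and no two of them jump together. So they are independent.

(b) Let $a=mq\gmax$. By uniformization, $X(t)$ is obtained from a Poisson variable $U$ with mean $at$ by a kernel that does not depend on $t$. Hence
\[
\frac{\partial_tP_t}{P_t}=\E[S_1\mid X(t)],\qquad\frac{\partial_t^2P_t}{P_t}=\E[S_2\mid X(t)],
\]
where $S_1=(U-at)/t$ and $S_2=S_1^2-U/t^2$. Poisson moments give
\[
\E S_1^2=a/t,\qquad\E S_2^2=2a^2/t^2,\qquad\E S_1^4=(3a^2t^2+at)/t^4.
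\]
Differentiating $\phi=\sqrt{P_t}$ and applying Jensen's inequality gives $\|\phi'\|_2\le\frac12\|S_1\|_2$ and $\|\phi''\|_2\le\frac12\|S_2\|_2+\frac14\|S_1\|_4^2$. Both claims follow.

(c) The function $f=\ind_{\cE}\,\eta(A\mid\text{data})$ takes values in $[0,1]$. So $\E_Tf\le\TV(P_T,P_t)+\E_tf$ for every $t$. Average this over the prior restricted to $J$. By Bayes' formula,
\[
\int_J\E_tf\,\eta_0(dt)\le\int_0^\infty\E_tf\,\eta_0(dt)=\int_AP_t(\cE)\,\eta_0(dt).
\]
Since $\E_T\,\eta(A\mid\text{data})\le P_T(\cE^c)+\E_Tf$, the claim follows.\qed

\end{document}
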